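# An Additive Complexity Bound for Convex Programming with Smooth Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs whose objective and $m$ constraint functions have Lipschitz continuous gradients on $\mathcal R^n$ and are accessible only through values and gradients. A strictly feasible point and bounds on the problem data are assumed to be known. We present a barrier method that finds a feasible $\epsilon$-optimal solution after solving
$$\mathcal O\big(\sqrt m\,\Lambda+\sqrt{LR^2/\epsilon}\,\log m\big)$$
Newton systems. Here $L$ is a weighted Lipschitz constant of the gradients, $R$ bounds the distance to a solution, and $\Lambda$ is logarithmic in $1/\epsilon$ and the data. The first term is the classical bound for linear programming. The second is, up to the factor $\log m$, the number of gradient evaluations needed even without constraints. Earlier methods attaining this number of evaluations solve a quadratic program in every iteration, which leads to the product of the two terms. If the nonlinear functions are harmonically convex with respect to one common matrix, with known ratio $\kappa$, we obtain the bound $\mathcal O((\sqrt m+\sqrt\kappa\log m)\Lambda)$ when the optimal value is known, and one more logarithmic factor otherwise.

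**Key Words:** Convex programming, interior point methods, accelerated gradient methods, harmonic convexity, complexity.

## 1 Introduction

The subject of this paper is the number of Newton steps needed to solve

$$\text{(CP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\qquad x\in\mathcal R^n,$$

where $f,g_1,\dots,g_m$ are smooth convex functions and $m\ge2$.

When all functions are affine, Renegar (Ref. 1) proved that $\mathcal O(\sqrt m\log(1/\epsilon))$ Newton steps suffice. Extensions to nonlinear constraints rest on structural hypotheses. Nesterov and Nemirovskii (Ref. 2) require a self-concordant barrier, and Jarre (Ref. 3) discusses this hypothesis together with a relative Lipschitz condition. A third hypothesis is $k$-harmonic convexity, which says that the Hessians of a function at any two feasible points agree within a factor $k$. Under it, Mehrotra and Sun (Ref. 4) need $\mathcal O(\sqrt m\,k^6)$ iterations per digit of accuracy, and Sturm and Zhang (Ref. 5) need $\mathcal O((m+k)k)$. The latter paper, which is our starting point, compares the three hypotheses and shows by example how easily they can fail.

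For general smooth functions a bound of the form $\sqrt m\log(1/\epsilon)$ is impossible. In high dimension, a deterministic method needs $\Omega(\sqrt{LR^2/\epsilon})$ evaluations to minimize one convex function with an $L$-Lipschitz gradient from a point at distance $R$ from a solution (Ref. 6). This remains true if Hessians are available (Ref. 7). There are thus two costs, one due to the inequalities and one due to the nonlinearity. We ask whether they have to be multiplied or can be added.

The known methods with the optimal number of evaluations multiply them. Nesterov's minimax scheme (Ref. 8, Section 2.3) and the constrained gradient method of Zhang and Lan (Ref. 9) solve a quadratic program with $m$ linearized constraints in each iteration. Lezane, Langer and Koolen (Ref. 10) treat such subproblems by path following. Solving each subproblem by a standard interior point method gives, up to logarithms, $\sqrt m\cdot\sqrt{LR^2/\epsilon}$ Newton systems. The sliding variant in Ref. 9 avoids the subproblems, but needs $\mathcal O(1/\epsilon)$ matrix-vector products, with a constant proportional to the norm of the Jacobian. Hamad and Hinder (Ref. 11) recently obtained $\mathcal O(\epsilon^{-2/3})$ regularized Newton steps for a direct interior point method. In Refs. 12-13, barrier computations are economized for general objectives, but the feasible set must come with a self-concordant barrier.

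In this paper we show that the two costs can be added, at the price of a factor $\log m$ in the second one. The constraints are black boxes, and no barrier for the feasible set is used. Our method performs
$$N=\mathcal O\big((\Lambda+\sqrt{LR^2/\epsilon})\log m\big)$$
evaluations and solves $N+\mathcal O(\sqrt m\,\Lambda)$ Newton systems. Apart from one system per evaluation, all subproblems together therefore cost no more than the classical bound for a single linear program.

Two devices are involved. First, the subproblems share one logarithmic barrier, and the decrease of a potential function pays for the *square* of the number of extra Newton steps between consecutive subproblems. Second, this argument requires that the multipliers can decrease freely, whereas a new tangent plane of a nonlinear constraint cannot be given a negative weight. We therefore let the barrier act on one aggregated plane per constraint. A separate family of exponential weights decides how fast each plane is renewed.

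Several ingredients are borrowed. The estimate function is Nesterov's (Ref. 8), and the aim of separating two operation counts comes from Lan's gradient sliding (Ref. 14). The first device is related to Hessian-driven damping (Ref. 15). Aggregated planes are due to Kiwiel (Ref. 16). Exponential weights with a prediction and a second-order correction appear in Steinhardt and Liang (Ref. 17). The Newton steps are of the primal-dual type of Kojima, Mizuno and Yoshise (Ref. 18).

Section 2 states the assumptions and reduces (CP) to a minimax problem. Section 3 analyzes the passage from one subproblem to the next. Section 4 contains the method and the main theorems. In Section 5 we obtain linear convergence under a joint form of harmonic convexity. Section 6 concludes the paper.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-one vector. Products, quotients and logarithms of vectors are taken componentwise. Arithmetic is exact. An *evaluation* returns the values and gradients of all functions at one point. Solving a *Newton system* means solving one linear system for a bounded number of right-hand sides.

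**Assumption 2.1.** A strictly feasible point $x^0$ is known. The constraints are scaled so that $g_i(x^0)=-1$ for all $i$.

**Assumption 2.2.** Positive numbers $R$ and $\Delta$ are known such that (CP) has an optimal solution within distance $R$ of $x^0$, and its optimal value satisfies $f^*\ge f(x^0)-\Delta$.

**Assumption 2.3.** The functions $f$ and $g_i$ are convex on $\mathcal R^n$, and their gradients have known Lipschitz constants $L_0>0$ and $L_i\ge0$, respectively.

An *$\epsilon$-optimal solution* of (CP) is a feasible point with objective value at most $f^*+\epsilon$.

**Lemma 2.1. Restoring Feasibility.** For $x\in\mathcal R^n$, let $v:=\max(0,g_1(x),\dots,g_m(x))$ and $\hat x:=(x+vx^0)/(1+v)$. Then $\hat x$ is feasible and $f(\hat x)\le f(x)+\Delta v$.

**Proof.** By convexity, $(1+v)g_i(\hat x)\le g_i(x)-v\le0$ and $(1+v)f(\hat x)\le f(x)+vf(x^0)$. Hence $f(\hat x)\le f(x)+v[f(x^0)-f(\hat x)]\le f(x)+\Delta v$. $\Box$

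By this lemma, it suffices to minimize the maximum of $f,\ f+\Delta g_1,\dots,f+\Delta g_m$. We therefore study

$$\text{(MP)}\qquad \min_x\ F(x):=\frac\mu2\|x-x^0\|^2+\max_{1\le i\le m}h_i(x).$$

Here $\mu\ge0$, the $h_i$ are convex with $L$-Lipschitz gradients on $\mathcal R^n$, $L>0$, and a minimizer $x^*$ satisfies $\|x^*-x^0\|\le R$. Let $F^*:=F(x^*)$ and

$$\Gamma:=\epsilon+(L+\mu)R^2+R\max_i\|\nabla h_i(x^0)\|+\max_ih_i(x^0)-\min_ih_i(x^0).$$

We use the parameters

$$\Lambda:=16+4\log(\Gamma/\epsilon),\qquad \eta:=\frac1{m\Lambda},\qquad \tau:=\frac1{1+\log m}.\tag{1}$$

In the description and analysis of the method we translate and scale the variable so that $x^0=0$ and $R=1$. This replaces $L$ and $\mu$ by $LR^2$ and $\mu R^2$, and leaves $\Gamma$ unchanged.

**Lemma 2.2.**

(i) If $\varphi\ge0$ has an $L$-Lipschitz gradient on $\mathcal R^n$, then $\|\nabla\varphi(y)\|^2\le2L\varphi(y)$ for all $y$.

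(ii) For every real $u$, $\exp(u-u^2/2)\le1+u+u^2/2$.

**Proof.** For (i), note that $0\le\varphi(y-\nabla\varphi(y)/L)\le\varphi(y)-\|\nabla\varphi(y)\|^2/(2L)$. For (ii), use $u-u^2/2\le\log(1+u)$ if $u\ge0$, and $\exp(u)\le1+u+u^2/2$ if $u\le0$. $\Box$

## 3 Recentering Procedure

For $p,s\in\mathcal R^m$, let $\delta(p,s):=\|ps/\eta-\mathbf 1\|$.

**Definition 3.1.** A pair $(p,s)$ is *centered* iff $p>0$, $s>0$, $\mathbf 1^{\mathrm T}p=1$ and $\delta(p,s)\le0.01$.

Suppose that we are given a centered pair $(p,s)$, a positive semi-definite matrix $K$ and a vector $v$. We look for a centered pair $(p^+,s^+)$ and a scalar $t$ with

$$s^+-s=K(p^+-p)+t\mathbf 1+v.\tag{2}$$

The vector $v$ will be introduced in fractions. For a fraction $\theta\ge0$, the Newton system at $(p,s)$ is

$$ds=K\,dp+dt\,\mathbf 1+\theta v,\qquad \mathbf 1^{\mathrm T}dp=0,\qquad s\,dp+p\,ds=\eta\mathbf 1-ps.\tag{3}$$

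Since $K+\mathrm{diag}(s/p)$ is positive definite, (3) has a unique solution $(dp,ds,dt)$, which is affine in $\theta$. Define

$$\sigma(\theta):=\big(\|dp/p\|^2+\|ds/s\|^2\big)^{1/2}.$$

**Lemma 3.1.** Let $(p,s)$ be centered, $\delta:=\delta(p,s)$ and $\sigma:=\sigma(\theta)$. Then

$$-dp^{\mathrm T}ds/\eta\ge0.495\,\sigma^2-0.51\,\delta^2,\tag{4}$$

and $\sigma(0)\le0.011$. If $\sigma\le0.1$, then $(p+dp,s+ds)$ is centered and $\delta(p+dp,s+ds)\le0.505\,\sigma^2$.

**Proof.** Put $\pi:=ps/\eta$, $u:=dp/p$ and $u':=ds/s$. Then $0.99\le\pi_i\le1.01$ and $u+u'=(\mathbf 1-\pi)/\pi$. Therefore

$$-2\,dp^{\mathrm T}ds/\eta=-2\sum_i\pi_iu_iu_i'=\sum_i\pi_i(u_i^2+u_i'^2)-\sum_i(1-\pi_i)^2/\pi_i,$$

which gives (4). For $\theta=0$ we have $dp^{\mathrm T}ds=dp^{\mathrm T}K\,dp\ge0$, so (4) yields $\sigma(0)\le0.011$.

If $\sigma\le0.1$, the new vectors are positive. Moreover, $(p+dp)(s+ds)/\eta-\mathbf 1=\pi uu'$, and the norm of this vector is at most $1.01\sigma^2/2<0.01$. $\Box$

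**Algorithm 3.1. Recentering.** The input is $K$, $v$ and a centered pair $(p,s)$.

**Step 0** Set $\theta_{\rm rem}=1$.

**Step 1** Solve (3) as an affine function of $\theta$.

**Step 2** If $\sigma(\theta_{\rm rem})\le0.1$, set $\theta=\theta_{\rm rem}$. Otherwise, find $\bar\theta\in(0,\theta_{\rm rem})$ with $\sigma(\bar\theta)=0.1$ by solving a quadratic equation, and set $\theta=\bar\theta/2$.

**Step 3** Replace $(p,s)$ by $(p+dp,s+ds)$ and $\theta_{\rm rem}$ by $\theta_{\rm rem}-\theta$.

**Step 4** If $\theta_{\rm rem}=0$, stop. Otherwise return to Step 1.

The next lemma bounds the square of the number of steps by a quantity that depends only on the two end points.

**Lemma 3.2. Cost of Recentering.** Algorithm 3.1 stops after a finite number $\nu$ of steps with a centered pair $(p^+,s^+)$ that satisfies (2) for some $t$. With $\delta:=\delta(p,s)$ and $\delta^+:=\delta(p^+,s^+)$, we have

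$$-(p^+-p)^{\mathrm T}(s^+-s)/\eta\ \ge\ (\nu-1)^2/1250+0.98\,\delta^+-0.01\,\delta\tag{5}$$

and $\|\log(s^+/s)\|\le\nu/9$.

**Proof.** The function $\sigma$ is the norm of an affine function of $\theta$. Thus every step has $\sigma\le0.1$, and all pairs are centered by Lemma 3.1.

Let step $l$ have fraction $\theta_l>0$ and increments $dp^l,ds^l$, and put $D_l:=-(dp^l)^{\mathrm T}ds^l/\eta$. A step that is not the last has $\sigma\ge(0.1-0.011)/2\ge0.044$. For such a step, (4) gives

$$D_l\ge0.0009.\tag{6}$$

Let $P_l:=dp^l/\theta_l$ and $S_l:=ds^l/\theta_l$. The vector $v$ cancels in the difference $S_l-S_{l'}$, so (3) implies

$$(P_l-P_{l'})^{\mathrm T}(S_l-S_{l'})=(P_l-P_{l'})^{\mathrm T}K(P_l-P_{l'})\ge0.$$

Multiply by $\theta_l\theta_{l'}$ and sum over $l,l'\le j$. With $\Theta:=\sum_{l\le j}\theta_l\le1$, we obtain

$$-\frac1\eta\Big(\sum_{l\le j}dp^l\Big)^{\mathrm T}\Big(\sum_{l\le j}ds^l\Big)\ \ge\ \Theta\sum_{l\le j}\frac{D_l}{\theta_l}.\tag{7}$$

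By (3), and because $p$ stays in the simplex, the left-hand side is at most $2\|v\|_\infty/\eta$. If none of the first $j$ steps is the last, the right-hand side is at least $0.0009j^2$, by (6) and the Cauchy-Schwarz inequality. Hence the algorithm stops. Summing (3) over all steps gives (2).

Now take $j=\nu$ in (7), so that $\Theta=1$. Lemma 3.1 gives $D_\nu\ge0.98\delta^+-0.51\tilde\delta^2$, where $\tilde\delta\le0.01$ is the value of $\delta(\cdot,\cdot)$ before the last step. If $\nu=1$, then $\tilde\delta=\delta$ and (5) follows. If $\nu\ge2$, the halving in Step 2 ensures $\theta_\nu\ge\theta_{\nu-1}$. Then

$$D_\nu/\theta_\nu\ge0.98\,\delta^+-0.000051/\theta_{\nu-1}.$$

Together with (6), this bounds the right-hand side of (7) from below by

$$0.0008\sum_{l<\nu}1/\theta_l+0.98\,\delta^+\ \ge\ (\nu-1)^2/1250+0.98\,\delta^+.$$

Finally, each step changes $\log s$ by a vector of norm at most $0.1/0.9$. $\Box$

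## 4 Aggregate Barrier Method

A *state* of the method consists of a number $A>0$, a point $x$, a centered pair $(p,s)$, a vector $w\in\mathcal R^m$, and affine functions $\ell_i\le h_i$. We write $\ell:=(\ell_1,\dots,\ell_m)^{\mathrm T}$ and let $J$ be its constant Jacobian. With a state we associate $M:=1+\mu A$, the estimate function

$$\psi(u):=\frac M2\|u\|^2+A\,p^{\mathrm T}\ell(u),$$

and its minimizer $z:=-(A/M)J^{\mathrm T}p$. A superscript $+$ refers to the next state.

The number $w_i$ records the error caused by using $\ell_i$ instead of the newest tangent plane of $h_i$. When $w_i$ is large, $\ell_i$ is renewed quickly.

**Algorithm 4.1. Aggregate Barrier Algorithm.** The input is $h_1,\dots,h_m$, $L$, $\mu$ and $\epsilon$, normalized as in Section 2.

**Step 0** Set $A=1/(4\Gamma)$, $x=0$, $p=\mathbf 1/m$, $s=\mathbf 1/\Lambda$ and $w=0$. Let $\ell_i$ be the linearization of $h_i$ at $0$.

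**Step 1** If $A\ge4/\epsilon$, stop and output $x$.

**Step 2** Set
$$a=\frac\tau{40}\min\big(A,\sqrt{AM/L}\big),\qquad A^+=A+a,\qquad y=\frac{Ax+az}{A^+}.$$

**Step 3** Perform an evaluation at $y$. For each $i$, define
$$r_i(u)=h_i(y)+\nabla h_i(y)^{\mathrm T}(u-y)-\ell_i(u),$$
$$\omega_i=\frac1{m\tau}\exp\Big(\frac{w_i+a\,r_i(z)}\tau\Big),\qquad \gamma_i=\frac{a\omega_i}{Ap_i+a\omega_i},\qquad \ell_i^+=\ell_i+\gamma_ir_i.$$

**Step 4** Obtain $(p^+,s^+)$ from $(p,s)$ by Algorithm 3.1 with
$$K=(aA^+/M^+)\,J^+(J^+)^{\mathrm T},\qquad v=Kp-a\,\ell^+(0).$$
This determines $z^+$.

**Step 5** Set
$$x^+=\frac{Ax+az^+}{A^+},\qquad E=M\|z^+-z\|^2,\qquad w_i^+=w_i+(1-\gamma_i)\,a\,r_i(z^+)-\frac E{16}.$$
Pass to the new state and return to Step 1.

Since $0<\gamma_i<1$, each $\ell_i$ is a convex combination of linearizations of $h_i$. Hence $\ell_i\le h_i$ throughout. Also, $A\le5/\epsilon$ in every state.

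For the analysis we introduce a vector $G$ and scalars $T$ and $c$. Initially, $G=AF(0)\mathbf 1$, $T=AF(0)+1/\Lambda$ and $c=0$. They are updated by

$$G^+=G+a\,\ell^+(z^+),\qquad T^+=T+t,\qquad c^+=c+E/8,$$

with $t$ taken from (2). The choice of $K$ and $v$ turns (2) into $s^+-s=t\mathbf 1-a\ell^+(z^+)$. Therefore

$$s=T\mathbf 1-G\tag{8}$$

in every state. Further, let

$$Z:=\frac1m\sum_i\exp(w_i/\tau).$$

Since $\tau\le1$, $\tau\log m\le1$ and $\log Z\le Z/2$, we have

$$\max_iw_i\le\tau\log(mZ)\le1+Z/2.\tag{9}$$

The potential function is

$$\Phi:=\frac{\mu A}2\|x\|^2+T-\eta\sum_i\log(\Lambda s_i)+Z+3c-\psi(z).$$

**Definition 4.1.** A state is *good* iff, for all $i$,

$$A\,h_i(x)\le G_i+w_i+c,\tag{10}$$
$$A\,[h_i(x)-\ell_i(x)]\le w_i+c,\tag{11}$$

and

$$V:=A[F(x)-F^*]+\frac M2\|z-x^*\|^2+\frac Z2+2c\le4.\tag{12}$$

All four terms of $V$ are nonnegative. We shall prove by induction that every state is good.

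**Lemma 4.1.** If the current state and all earlier states are good, then

$$w_i+c\le5,\qquad Z\le8,\qquad \sqrt M\,\|z-x\|\le9,\qquad \|x\|,\|z\|,\|y\|\le7.$$

**Proof.** The first two bounds follow from (9) and (12). In each state so far, (12) gives $\|z-x^*\|\le3/\sqrt M$. The starting point obeys the same bound, because $\|x^*\|\le1$ and initially $M\le5/4$.

The point $x$ is the average of the starting point, weighted by the initial value of $A$, and the successive points $z^+$, weighted by the increments $a$. Hence

$$\|x-x^*\|\le\frac3A\int_0^A\frac{du}{\sqrt{1+\mu u}}=\frac6{1+\sqrt M}\le\frac6{\sqrt M}.$$

The remaining bounds follow from the triangle inequality. $\Box$

**Lemma 4.2. Control of the Aggregation Error.** Under the hypothesis of Lemma 4.1, the next state satisfies (10) and (11), and

$$Z^+-Z\le A\sum_ip_i\gamma_i\,r_i(z^+)+E/8.\tag{13}$$

**Proof.** The choice of $a$ gives

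$$a/A^+\le\tau/40,\qquad La^2/A^+\le\tau^2M/1600.\tag{14}$$

The linearization of $h_i$ at $y$ is $\ell_i+r_i=\ell_i^++(1-\gamma_i)r_i$. Since $x^+-y=(a/A^+)(z^+-z)$, smoothness and (14) yield

$$A^+h_i(x^+)\le A^+(\ell_i+r_i)(x^+)+E/16.\tag{15}$$

Let
$$\chi_i:=(w_i^++c^+)-(w_i+c)=(1-\gamma_i)a\,r_i(z^+)+E/16.$$
Using $A^+x^+=Ax+az^+$ and $\ell_i+r_i\le h_i$ in (15), we get

$$A^+h_i(x^+)\le Ah_i(x)+a\ell_i^+(z^+)+\chi_i,$$

so (10) persists. Subtracting $A^+\ell_i^+(x^+)$ from (15) gives

$$A^+[h_i(x^+)-\ell_i^+(x^+)]\le(1-\gamma_i)A\,r_i(x)+\chi_i.$$

By (11), we have $Ar_i(x)\le w_i+c$ and $w_i+c\ge0$. Thus (11) persists as well.

To prove (13), put

$$\rho_i:=A^+r_i(y)\ge0,\qquad d_i:=a\,r_i(z),\qquad \xi_i:=a\nabla r_i^{\mathrm T}(z^+-z).$$

Lemma 2.2(i), applied to $h_i-\ell_i$ at $y$, and (14) give

$$a\|\nabla r_i\|\le(\tau/40)\sqrt{2\rho_iM}.\tag{16}$$

Since $\|z-y\|\le\|z-x\|\le9/\sqrt M$, it follows that

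$$d_i=a\,r_i(y)+a\nabla r_i^{\mathrm T}(z-y)\le\frac\tau{40}\big(\rho_i+9\sqrt{2\rho_i}\big)\le\frac\tau{40}(4\rho_i+13.5).$$

On the other hand, $\rho_i=Ar_i(x)+d_i\le5+d_i$. These two inequalities imply $\rho_i\le6$, and then $d_i\le\tau$. Using $Z\le8$ and (16), we conclude that

$$\sum_i\omega_i\le22/\tau,\qquad \xi_i^2\le0.0075\,\tau^2E.\tag{17}$$

In particular, $\xi_i^2/(2\tau)\le E/16$. As $a\,r_i(z^+)=d_i+\xi_i$, we have

$$w_i^+\le\gamma_iw_i+(1-\gamma_i)\big(w_i+d_i+\xi_i-\xi_i^2/(2\tau)\big).$$

Convexity of the exponential and Lemma 2.2(ii) now give

$$e^{w_i^+/\tau}\le\gamma_ie^{w_i/\tau}+(1-\gamma_i)e^{(w_i+d_i)/\tau}\Big(1+\frac{\xi_i}\tau+\frac{\xi_i^2}{2\tau^2}\Big).$$

We also have $e^{w_i/\tau}\ge e^{(w_i+d_i)/\tau}(1-d_i/\tau)$. Therefore

$$\frac1m\big(e^{w_i^+/\tau}-e^{w_i/\tau}\big)\le(1-\gamma_i)\,\omega_i\Big(a\,r_i(z^+)+\frac{\xi_i^2}{2\tau}\Big).$$

The definition of $\gamma_i$ says that $(1-\gamma_i)a\omega_i=Ap_i\gamma_i$. By (17), the terms containing $\xi_i^2$ sum to at most $0.0825E\le E/8$. Summation over $i$ proves (13). $\Box$

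**Lemma 4.3. Reduction in $\Phi$.** Under the hypothesis of Lemma 4.1, let $\nu$ be the number of Newton systems solved in Step 4. Put $b:=A/a$, $\delta:=\delta(p,s)$ and $\delta^+:=\delta(p^+,s^+)$. Then

$$\Phi-\Phi^+\ge\eta b\big[(\nu-1)^2/1500+0.9\,\delta^+-0.01\,\delta\big].$$

**Proof.** Since $z$ minimizes $\psi$, we have $\psi(z^+)=\psi(z)+E/2$. Consequently,

$$\psi^+(z^+)-\psi(z)=\frac E2+\frac{\mu a}2\|z^+\|^2+A\sum_ip_i\gamma_ir_i(z^+)+(A^+p^+-Ap)^{\mathrm T}\ell^+(z^+).\tag{18}$$

By (13), the first and third terms together are at least $3(c^+-c)+Z^+-Z$. By convexity, the second term is at least $(\mu/2)(A^+\|x^+\|^2-A\|x\|^2)$.

For the last term, use
$$A^+p^+-Ap=a[p^++b(p^+-p)],\qquad a\ell^+(z^+)=(T^+-T)\mathbf 1-(s^+-s).$$
Since $\mathbf 1^{\mathrm T}p=\mathbf 1^{\mathrm T}p^+=1$, that term equals

$$T^+-T-(p^+)^{\mathrm T}(s^+-s)-b\,(p^+-p)^{\mathrm T}(s^+-s).\tag{19}$$

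Let $\pi^+:=p^+s^+/\eta$. The inequality $u-1\ge\log u$, the Cauchy-Schwarz inequality and Lemma 3.2 give

$$-(p^+)^{\mathrm T}(s^+-s)=\eta\sum_i\pi_i^+\Big(\frac{s_i}{s_i^+}-1\Big)\ge\eta\sum_i\log\frac{s_i}{s_i^+}-\frac{\eta\,\delta^+\nu}9.$$

Inserting this and (5) into (19), and collecting the terms of (18), we obtain

$$\Phi-\Phi^+\ge\eta b\big[(\nu-1)^2/1250+0.98\,\delta^+-0.01\,\delta\big]-\eta\,\delta^+\nu/9.$$

Finally, $b\ge40$ and $\delta^+\le0.01$ imply $\delta^+\nu/9\le b[\delta^+/360+(\nu-1)^2/36000]$. The lemma follows. $\Box$

**Lemma 4.4.** In the initial state, $\Phi\le3/2$. If a state satisfies (10) and all earlier states are good, then $\Phi\ge V-5/2$ in that state.

**Proof.** Initially $A\Gamma=1/4$, so

$$\psi(z)\ge A\min_ih_i(0)-A^2\Gamma^2/2\ge AF(0)-\tfrac14-\tfrac1{32}.$$

Hence $\Phi\le1/\Lambda+1+9/32<3/2$.

For the second claim we first bound $s$. By Lemma 4.1, all linearizations used so far were taken at points of norm at most $7$. In every state so far we therefore have

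$$\|\nabla\ell_i\|\le7\Gamma,\qquad h_i(0)-25L\le\ell_i(0)\le h_i(0),\qquad \|z\|\le7\Gamma A\le35\Gamma/\epsilon.$$

Thus $\ell_i(z)-\ell_{i'}(z)\le25\Gamma+490\Gamma^2/\epsilon$ for all $i,i'$. Summing with the weights $a$, whose total is at most $5/\epsilon$, gives $G_i-G_{i'}\le2575(\Gamma/\epsilon)^2$. Moreover, $\min_is_i\le p^{\mathrm T}s\le1.01m\eta\le1$. By (8), $s_i\le2600(\Gamma/\epsilon)^2$ for all $i$. Hence

$$\log(\Lambda s_i)\le\Lambda/4+8+2\log(\Gamma/\epsilon)\le\Lambda,$$

and so $\eta\sum_i\log(\Lambda s_i)\le1$.

Next, (8) gives $T\ge\max_iG_i$. Together with (10) and (9), this yields

$$\frac{\mu A}2\|x\|^2+T\ge AF(x)-1-\frac Z2-c.$$

Finally, since $\ell_i\le h_i$ and $p$ lies in the simplex,

$$\psi(z)+\frac M2\|z-x^*\|^2=\psi(x^*)\le\frac12+AF^*.$$

Substituting these three estimates into the definition of $\Phi$ proves the claim. $\Box$

We can now prove the main result, which we state in the original scale.

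**Theorem 4.1.** For (MP), with $L$, $\mu$ and $R$ known, Algorithm 4.1 outputs a point $x$ with $F(x)\le F^*+\epsilon$ after

$$N=\mathcal O\Big(\Big[\Lambda+\min\big(\sqrt{LR^2/\epsilon},\ \Lambda\sqrt{L/\mu}\big)\Big]\log m\Big)\tag{20}$$

iterations, where $L/0:=\infty$. It uses $N+1$ evaluations and at most

$$N+78\sqrt m\,\Lambda$$

Newton systems.

**Proof.** Number the states $0,1,\dots$. Let $b_j$ and $\nu_j$ belong to the iteration that leads to state $j$, and let $\delta_j$ be the value of $\delta(p,s)$ in that state. We have $\delta_0=0$. Also $b_{j+1}\le2b_j$, because $b=(40/\tau)\max(1,\sqrt{AL/M})$, $A^+\le2A$ and $M^+\ge M$.

State $0$ satisfies (10) and (11) by construction, and (12) by Lemma 4.4. Suppose that states $0,\dots,j-1$ are good. By Lemma 4.2, state $j$ satisfies (10) and (11). Sum Lemma 4.3 over the first $j$ iterations. Each term $-0.01b_{l+1}\delta_l$ is absorbed by the term $0.9b_l\delta_l$ of the preceding iteration. Using Lemma 4.4, we get

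$$V_j+\frac\eta{1500}\sum_{l\le j}b_l(\nu_l-1)^2\le\Phi_0+\frac52\le4.\tag{21}$$

Thus state $j$ is good, and by induction all states are. At termination, (12) gives $F(x)-F^*\le4/A\le\epsilon$.

Since $a/A\le2\log(A^+/A)$, we have

$$\sum_j1/b_j\le2\log(20\Gamma/\epsilon)\le\Lambda.\tag{22}$$

By (22), at most $40\Lambda/\tau$ iterations have $a=\tau A/40$. Every other iteration satisfies, in the normalized scale,

$$\frac aA\ge\frac\tau{40}\sqrt{\frac\mu L},\qquad \sqrt{A^+}-\sqrt A\ge\frac a{3\sqrt A}\ge\frac\tau{120\sqrt L}.$$

The number of these iterations is therefore at most $(40\Lambda/\tau)\sqrt{L/\mu}$, and also at most $(120/\tau)\sqrt{5L/\epsilon}$. This proves (20).

Finally, (21), (22) and the Cauchy-Schwarz inequality give

$$\sum_j(\nu_j-1)\le\Big(\sum_jb_j(\nu_j-1)^2\Big)^{1/2}\Big(\sum_j1/b_j\Big)^{1/2}\le\sqrt{6000\,m\Lambda\cdot\Lambda}\le78\sqrt m\,\Lambda.\qquad\Box$$

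**Theorem 4.2.** Let Assumptions 2.1-2.3 hold, and let $f$ be $\mu$-strongly convex for a known $\mu\ge0$. Put

$$L:=L_0+\Delta\max_{1\le i\le m}L_i.$$

Then an $\epsilon$-optimal solution of (CP) can be found with a number of evaluations bounded as in (20), and with

$$\mathcal O\Big(\sqrt m\,\Lambda+\min\big(\sqrt{LR^2/\epsilon},\ \Lambda\sqrt{L/\mu}\big)\log m\Big)$$

Newton systems. Here $\Lambda$ is given by (1), with

$$\Gamma\le\epsilon+2LR^2+R\|\nabla f(x^0)\|+\Delta\big(1+R\max_i\|\nabla g_i(x^0)\|\big).$$

**Proof.** Subtract $(\mu/2)\|x-x^0\|^2$ from each of the $m+1$ functions $f,\ f+\Delta g_1,\dots,f+\Delta g_m$. The resulting functions are convex with $L$-Lipschitz gradients. They define an instance of (MP) with

$$F=f+\Delta\max(0,g_1,\dots,g_m).$$

By Lemma 2.1, $F\ge f^*$ everywhere, so every optimal solution of (CP) minimizes $F$. Apply Theorem 4.1, and then apply Lemma 2.1 to its output. The term $\Lambda\log m$ is absorbed by $\sqrt m\,\Lambda$. $\Box$

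**Remark 4.1.** The matrix $K$ is a multiple of $JJ^{\mathrm T}$. By elimination, (3) reduces to systems with one $n\times n$ matrix $I+J^{\mathrm T}DJ$, where $D$ is diagonal and positive. A Newton system thus has the form familiar from linear and quadratic programming. No second derivatives are needed.

**Remark 4.2.** For a linear program we may take $L=\epsilon/R^2$, and Theorem 4.2 gives the classical bound $\mathcal O(\sqrt m\,\Lambda)$. In (MP), the affine parts of the $h_i$ always enter the bound only through $\Lambda$.

**Remark 4.3.** For convex $h_i$, it suffices that the gradients are $L$-Lipschitz on the ball of radius $21R$ around $x^0$. Indeed, for $x,y$ in the concentric ball $\mathcal B$ of radius $7R$, the argument of Lemma 2.2(i) then gives

$$h_i(x)\ge h_i(y)+\nabla h_i(y)^{\mathrm T}(x-y)+\|\nabla h_i(x)-\nabla h_i(y)\|^2/(2L).$$

Azagra and Mudarra (Ref. 19) proved that values and gradients satisfying this inequality on a set extend to a convex function with an $L$-Lipschitz gradient on $\mathcal R^n$. The point $x^*$ is a local, hence global, minimizer of the extended problem. By Lemma 4.1, the evaluation points and the output for that problem lie in $\mathcal B$. The run on the original problem is therefore identical. In particular, the theorems apply to all convex polynomials and all convex $C^2$ functions, including both examples in Section 5 of Ref. 5.

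## 5 Harmonic Convexity

Theorem 4.2 gives linear convergence only for a strongly convex objective, and its rate depends on the relative scaling of the functions. The following condition removes both restrictions. In this section we write $g_0:=f$.

**Definition 5.1.** Twice continuously differentiable functions $g_0,\dots,g_m$ are *jointly harmonically convex with ratio* $\kappa\ge1$ iff there are a positive semi-definite matrix $Q$ and numbers $\mu_i\ge0$ such that

$$\mu_iQ\preceq\nabla^2g_i(x)\preceq\kappa\mu_iQ\qquad\text{for all }x\in\mathcal R^n,\ i=0,\dots,m.$$

Affine functions are included, with $\mu_i=0$. The condition is invariant under affine changes of variable and under positive scaling of the individual functions.

**Example 5.1.** Suppose that each function is either affine or has all its Hessian eigenvalues in an interval $[\mu_i,\kappa\mu_i]$ with $\mu_i>0$. Then the condition holds with $Q=I$.

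**Example 5.2.** Suppose that, after scaling, the nonaffine functions satisfy $\nabla^2g_i(x)\preceq k\nabla^2g_j(y)$ for all $i,j,x,y$. Then the condition holds with $\kappa=k^2$, and $Q$ can be any one of these Hessians.

To state the result, we normalize so that $x^0=0$, $R=1$, $\Delta=1$ and $Q\preceq I$. Accordingly, $\epsilon\in(0,1]$ is measured relative to $\Delta$. Let

$$C:=2+\kappa+1/\epsilon+\max_{0\le i\le m}\big(\mu_i+\|\nabla g_i(0)\|\big).$$

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold, and let $g_0,\dots,g_m$ be jointly harmonically convex, with $Q$, $\kappa$ and the $\mu_i$ known. If $f^*$ is known, then an $\epsilon$-optimal solution of (CP) can be found with $\mathcal O(\sqrt\kappa\log m\log C)$ evaluations and

$$\mathcal O\big((\sqrt m+\sqrt\kappa\log m)\log C\big)$$

Newton systems. If $f^*$ is not known, both bounds are multiplied by $\lceil\log_2(2/\epsilon)\rceil$.

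**Proof.** We first describe a test for a level $\zeta\in[f(0)-1,f(0)]$. Let $\varphi_0:=f-\zeta$ and $\varphi_i:=g_i$ for $i\ge1$. Put $\beta:=\epsilon/(8C)$ and $\tilde Q:=Q+\beta I\preceq2I$, and define

$$\tilde\varphi_i(x):=\varphi_i(x)+\frac{\beta\mu_i}2(\|x\|^2-1)+\frac\beta2(x^{\mathrm T}\tilde Qx-2).$$

Then $\tilde\varphi_i\le\varphi_i$ on the unit ball, and $\tilde\varphi_i\ge\varphi_i-\epsilon/8$ everywhere. Moreover,

$$(\mu_i+\beta)\tilde Q\preceq\nabla^2\tilde\varphi_i(x)\preceq\kappa(\mu_i+\beta)\tilde Q.$$

In the variable $u=\tilde Q^{1/2}x$, the function $F:=\max_i\tilde\varphi_i/(\mu_i+\beta)$ therefore has the form (MP), with $\mu=1$ and $L=\kappa$. Its data satisfy

$$|h_i(0)|\le2/\beta,\qquad \|\nabla h_i(0)\|\le C\beta^{-3/2}.$$

Let $u^*$ be its minimizer. From $F(u^*)\le F(0)$ and convexity of the $h_i$, we get $\|u^*\|\le2C\beta^{-3/2}$. We apply Theorem 4.1 with this radius and with accuracy $\beta$. Since $1/\beta\le8C^2$, we have $\Lambda=\mathcal O(\log C)$. One test thus has the cost stated in the theorem.

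Call the test *successful* if its output $x$ satisfies $\varphi_i(x)\le\epsilon/4$ for all $i$. In that case, Lemma 2.1 yields a feasible point with objective value at most $\zeta+\epsilon/2$.

If $\zeta\ge f^*$, then $F\le0$ at an optimal solution of (CP) in the unit ball. The output then satisfies $\tilde\varphi_i(x)\le(\mu_i+\beta)\beta\le\epsilon/8$, so the test is successful. When $f^*$ is known, one test with $\zeta=f^*$ therefore suffices.

Otherwise we use bisection, starting from $[\zeta_-,\zeta_+]=[f(0)-1,f(0)]$. A successful test at the midpoint lowers $\zeta_+$, and an unsuccessful one raises $\zeta_-$. Throughout, $\zeta_-\le f^*$, and we hold a feasible point with value at most $\zeta_++\epsilon/2$. After $\lceil\log_2(2/\epsilon)\rceil$ tests the interval has length at most $\epsilon/2$, and this point is $\epsilon$-optimal. $\Box$

**Remark 5.1.** In Example 5.1 every function is $\kappa$-harmonically convex. With this constant, Refs. 4 and 5 give $\mathcal O(\sqrt m\,\kappa^6)$ and $\mathcal O((m+\kappa)\kappa)$ iterations per digit. Nesterov's minimax scheme with an interior point method for the subproblems gives $\sqrt{m\kappa}$, up to logarithms. Theorem 5.1 gives $\sqrt m+\sqrt\kappa$, up to logarithms. It does not contain the results of Refs. 4-5, which allow each function its own reference matrix and restrict the Hessians only on the feasible set.

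## 6 Conclusions

We have shown that the term $\sqrt m\log(1/\epsilon)$ of linear programming carries over to convex programs with Lipschitz continuous gradients, without self-concordance or harmonic convexity. The nonlinearity contributes a separate additive term, which is within a factor $\log m$ of the lower bound on the number of evaluations. Under joint harmonic convexity this term also becomes logarithmic in $1/\epsilon$, or polylogarithmic if the optimal value is unknown.

The method keeps its multipliers and aggregated slacks positive, but it may evaluate the functions at infeasible points. It also uses the smoothness constants as working parameters. We have not settled whether these two features, or the factor $\log m$, can be avoided. Our linear rate for a linear objective requires a common reference matrix. For harmonically convex constraints with unrelated Hessians, only Theorem 4.2 applies.
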